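# Estimating the Two-Machine Makespan of Topologically Sorted Preemptive or Unit Jobs in Logarithmic Time, with Hardness Beyond These Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider makespan minimization for $n$ jobs with arbitrary precedence constraints on $m$ identical machines. The jobs are numbered in a topological order and their total processing time is known. An algorithm may test whether one job precedes another, and may draw a weighted random sample from any range of job numbers. In this model we give a randomized $(1+\epsilon)$-approximation of the optimal two-machine makespan in time $2^{\mathrm{poly}(1/\epsilon)}\log n$. It applies to preemptive jobs of arbitrary lengths and to nonpreemptive unit jobs, and its dependence on $n$ is optimal.

The result extends neither to more machines nor to general nonpreemptive jobs. For fixed $m\ge 3$ and small constant $\epsilon$, unit jobs require $\Omega(n^{1-1/\lceil m/2\rceil})$ queries. For fixed $m\ge2$ and small constant $\epsilon$, nonpreemptive jobs of lengths 1 and 2 require $\Omega(n)$ queries. The latter construction also shows that $Pm\mid prec\mid C_{\max}$ has no polynomial time approximation scheme, already for $m=2$, unless $\mathrm{NP}\subseteq\bigcap_{\gamma>0}\mathrm{BPTIME}(2^{n^\gamma})$.

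**Keywords:** sublinear time algorithms, makespan minimization, precedence constraints, weighted random sampling, hardness of approximation

## 1. Introduction

We study the scheduling of jobs $1,\dots,n$ on $m$ identical machines under a partial order $\prec$. Job $j$ has processing time $p_j>0$. If $i\prec j$, then $j$ cannot start before $i$ is complete. In a *preemptive* schedule, a job may be interrupted and resumed on any machine, but it never runs on two machines at once. In a *nonpreemptive* schedule, it runs without interruption. We write $OPT$ for the minimum makespan and $P=\sum_jp_j$. A randomized *$\rho$-approximation* returns a number in $[OPT,\rho\cdot OPT]$ with probability at least $2/3$.

Fu, Huo and Zhao (2026) showed that weighted sampling yields sublinear time approximation schemes for independent jobs of arbitrary lengths. Their earlier schemes allow precedence constraints, but restrict both the order and the lengths. Our goal is to find out what is possible when the order is arbitrary.

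Independent samples say little about an order. Compare a chain of $n$ unit jobs with a sequence of $n/2$ layers of two unit jobs each. The two-machine makespans are $n$ and $n/2$, yet in both instances $o(\sqrt n)$ samples form a chain with high probability. To do better, an algorithm must be able to look at jobs that are close to each other. We therefore use the following model.

**Definition 1.** In the *ordered weighted sampling model*, the jobs are numbered so that $i\prec j$ implies $i<j$, and $n$ and $P$ are given. Two operations are available at unit cost.

1. A *precedence query* $(i,j)$ tells whether $i\prec j$.
2. A *range sample* from $(a,b)$ returns a job $j$ with $a<j<b$, chosen with probability proportional to $p_j$.

Range sampling is the interval-conditional sampling of Canonne, Ron and Servedio (2015). For unit jobs it amounts to choosing a random index. In general, it can be done by binary search if the prefix sums of the processing times are stored. Precedence queries refer to the transitive relation, not to the arcs of a graph that generates it. The model gives more access than that of Fu et al. (2026), and our lower bounds hold despite this.

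### 1.1 Related work

Motwani, Panigrahy and Xu (2007) and Beretta and Tětek (2022) studied sum estimation from weighted samples. For independent jobs, Fu et al. (2026) approximate the makespan in time $\tilde O(m^5\epsilon^{-4}\sqrt n)$, plus the time to schedule $O(m/\epsilon)$ jobs. Fu, Huo and Zhao (2023) use uniform samples for precedence graphs of bounded depth, when a constant fraction of the jobs have lengths within a constant factor of the largest.

On two machines, unit jobs can be scheduled optimally in polynomial time (Fujii, Kasami and Ninomiya, 1969; Coffman and Graham, 1972), and even in almost linear time (Gabow, 1982). Muntz and Coffman (1969) solved the preemptive problem. For unit jobs and fixed $m$, Levey and Rothvoss (2016) gave a $(1+\epsilon)$-approximation in slightly more than quasi-polynomial time, and recent preprints give exact algorithms (OpenAI, 2026, for $m=3$; Jansen, 2026).

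Kulkarni, Li, Tarnawski and Ye (2020) extended the Levey–Rothvoss approach to arbitrary lengths when preemption without migration is allowed. The nonpreemptive case remained open. It is NP-hard for two machines and lengths 1 and 2 (Ullman, 1975; Lenstra and Rinnooy Kan, 1978). We know of no earlier result that excludes a polynomial time approximation scheme (PTAS) for a fixed $m$. The hardness result of Svensson (2011) needs $m$ to be part of the input.

Closest in technique is the work of Saks and Seshadhri (2010), who estimate the longest increasing subsequence of an array within $\epsilon n$ in time $(1/\epsilon)^{O(1/\epsilon)}\log^{O(1)}n$. They motivate their algorithm by a protocol in which a prover splits the input while a verifier follows one random element. They also observe that a splitter with few conflicts can be recognized by sampling. We use both ideas.

### 1.2 New contribution

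Our first result is an approximation scheme with no restriction on the partial order.

**Theorem 1.** *In the ordered weighted sampling model, for every $0<\epsilon\le1/2$, there is a randomized $(1+\epsilon)$-approximation of the optimal two-machine makespan that runs in time $2^{O(\epsilon^{-6}\log(1/\epsilon))}\log n$ in each of the following cases:*

- *(a) preemptive jobs of arbitrary lengths;*
- *(b) nonpreemptive unit jobs.*

*In both cases, $\Omega(\log n)$ queries are necessary for some constant $\epsilon>0$.*

On two machines, the nonpreemptive optimum is at most $4/3$ times the preemptive optimum (Coffman and Garey, 1993). So Theorem 1 also gives a $(4/3+\epsilon)$-approximation for nonpreemptive jobs of arbitrary lengths, in the same model and time. The algorithm returns a value and not a schedule.

The next two theorems show that a third machine, or a second job length without preemption, makes a logarithmic time scheme impossible.

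**Theorem 2.** *For every fixed $m\ge3$ there is an $\epsilon>0$ such that, in the same model, every randomized $(1+\epsilon)$-approximation for unit jobs on $m$ machines needs $\Omega(n^{1-1/\lceil m/2\rceil})$ precedence queries. This holds with or without preemption.*

**Theorem 3.** *Fix $m\ge2$, and consider nonpreemptive jobs of lengths 1 and 2 on $m$ machines.*

- *(a) In the same model, every randomized $(1+\frac1{80m})$-approximation needs $\Omega(n)$ precedence queries.*
- *(b) Even with full access to the input, the problem has no PTAS unless $\mathrm{NP}\subseteq\bigcap_{\gamma>0}\mathrm{BPTIME}(2^{n^\gamma})$.*

To prove Theorem 1, we express $OPT/P$ approximately as the value of a one-player game. The game splits the instance at weighted random jobs, as quicksort does, and consults the player only when sampling reveals a job incomparable with the proposed splitter. We show that a nearly optimal player is consulted only $\mathrm{poly}(1/\epsilon)$ times, independently of $n$. The value of such a game can be estimated by trying all choices.

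Section 2 defines the game and the algorithm. Section 3 constructs a nearly optimal strategy and proves Theorem 1. Section 4 proves Theorems 2 and 3, and Section 5 concludes.

## 2. Definitions and Framework of the Algorithm

In Sections 2 and 3 we have $m=2$ and $n\ge2$. We treat the *preemptive case* and the *unit case* of Theorem 1 together.

### 2.1 Definitions

For a set $X$ of jobs, let $p(X)=\sum_{j\in X}p_j$ be its *weight*, and let $OPT(X)$ be the optimum of the instance induced by $X$. We write $i\parallel j$ if $i$ and $j$ are distinct and incomparable. We write $X\prec Y$ if every job of $X$ precedes every job of $Y$.

Add a dummy job $0$ before all jobs and a dummy job $n+1$ after all jobs. For $a\prec b$, define the *box* and the *range weight*
$$B(a,b)=\{j: a\prec j\prec b\},\qquad W(a,b)=\sum_{a<j<b}p_j .$$
A *sample from* a nonempty box $B=B(a,b)$ is a job of $B$ chosen with probability proportional to its length. We obtain one by drawing range samples from $(a,b)$ until one lies in $B$. This takes $W(a,b)/p(B)$ range samples in expectation.

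**Definition 2.** A *certificate* is a sequence $X_1\prec\dots\prec X_t$ of nonempty sets of jobs, called *blocks*. Its value is $\sum_i\nu(X_i)$. In the unit case, $\nu(X)=\lceil |X|/2\rceil$. In the preemptive case, $\nu(X)=p(X)$ if $|X|=1$, and $\nu(X)=p(X)/2$ otherwise.

Such blocks appear in the analysis of Coffman and Graham (1972). We derive the min–max relation that we need from two classical theorems. Let $\Gamma$ be the graph whose edges are the incomparable pairs, and let $\mu(\Gamma)$ be the size of its maximum matching.

- For unit jobs, $OPT=n-\mu(\Gamma)$ (Fujii et al., 1969).
- There is a vertex set $S$ with $\mu(\Gamma)=|S|+\sum_C\lfloor |C|/2\rfloor$, where $C$ ranges over the components of $\Gamma-S$ (the Tutte–Berge formula; Berge, 1958).

**Lemma 1.** *In both cases, $OPT$ is the largest value of a certificate.*

*Proof.* The blocks of a certificate are processed one after another, and a block $X$ takes time at least $\nu(X)$. So no certificate has value above $OPT$.

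If $x\parallel x'$ and $y$ is comparable with both, then $y$ precedes both or follows both. Hence the components of any induced subgraph of $\Gamma$ are linearly ordered by $\prec$ and form a certificate. In the unit case, the two theorems above give $OPT=\sum_C\lceil |C|/2\rceil$, as required.

In the preemptive case, take $\lambda>0$ and replace each job $j$ by a chain of $\lceil\lambda p_j\rceil$ unit tasks. The optimum $U$ of this unit instance is at least $\lambda\, OPT$. Take its Tutte–Berge set $S$, and let $X_1\prec\dots\prec X_t$ be the components of $\Gamma$ restricted to the jobs that have a task outside $S$.

If $X_i=\{j\}$, the remaining tasks of $j$ contribute at most $\lambda p_j+1$ to $U=\sum_C\lceil |C|/2\rceil$. If $|X_i|\ge2$, its remaining tasks form a single component, which contributes at most $\lambda p(X_i)/2+|X_i|$. Therefore $OPT\le\sum_i\nu(X_i)+n/\lambda$. There are finitely many certificates, so the lemma follows by letting $\lambda\to\infty$. ∎

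### 2.2 The splitting game

Let $\delta=1/\lceil 1000/\epsilon\rceil$, and set
$$r=\delta^{-3},\qquad K=\delta^{-5},\qquad h=2\delta^{-6},\qquad H=\lceil\delta^{-7}\ln n\rceil .$$
The player knows the instance and all past samples, and maximizes the expected payoff.

**Splitting Game.** Start in $B(0,n+1)$. On entering a box $B=B(a,b)$, proceed as follows.

1. In the unit case, call $B$ *short* if $W(a,b)\le K$. If $B$ is short, read it and end with payoff $OPT(B)/|B|$. In the preemptive case no box is short.
2. Draw independent samples $c,y_1,\dots,y_r,z_1,\dots,z_r$ from $B$.
3. If $y_i\parallel c$ for some $i$, there is an *alarm*. The player then either *stops* with payoff $1/2$ or chooses a *pivot* $v$ among $c,z_1,\dots,z_r$. If there is no alarm, the pivot is $v=c$.
4. Draw a sample $x$ from $B$. If $x=v$, end with payoff 1. If $x\parallel v$, end with payoff 0. Otherwise enter whichever of $B(a,v)$ and $B(v,b)$ contains $x$.

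An execution of Steps 2–4 is a *round*. The *truncated game* also ends, with payoff 0, at the $(h+1)$-st alarm or when it needs more than $H$ range samples in total. Let $\mathrm{val}$ be the largest expected payoff in the truncated game.

**Lemma 2.** $\mathrm{val}\le OPT/P$.

*Proof.* Truncation can only lower the payoff, so consider the untruncated game. We show by induction on $|B|$ that the expected payoff after entering $B=B(a,b)$ is at most $OPT(B)/p(B)$.

This is clear for short boxes. It holds if the player stops, since $OPT(B)\ge p(B)/2$. With pivot $v$, the induction hypothesis bounds the expected payoff by
$$\frac{OPT(B(a,v))+p_v+OPT(B(v,b))}{p(B)} .$$
The numerator is at most $OPT(B)$, because $B(a,v)\prec\{v\}\prec B(v,b)$. ∎

### 2.3 The framework of the algorithm

We estimate $\mathrm{val}$ by the sparse sampling method of Kearns, Mansour and Ng (2002). A *position* is the state of the truncated game, including its two counters, either at the start or just after the player has chosen a pivot at an alarm.

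**Estimate($\pi$).** Perform $D=\delta^{-22}$ independent trials and return their average. Each trial does the following.

1. Simulate the truncated game from position $\pi$ until it ends or the player must choose.
2. If the game has ended, the result is the payoff.
3. Otherwise let $\pi_0,\dots,\pi_r$ be the positions given by the possible pivots. The result is $\max\{1/2,\mathrm{Estimate}(\pi_0),\dots,\mathrm{Estimate}(\pi_r)\}$.

**Main Algorithm.**

Input: $\epsilon$, $n$, $P$ and the operations of Definition 1.

Output: an approximate value of $OPT$.

1. Let $\hat V$ be the result of Estimate on the starting position.
2. Return $(\hat V+10\delta)P$.

**Proposition 1.** *With probability at least $2/3$, $|\hat V-\mathrm{val}|\le\delta$. The running time is $2^{O(\delta^{-6}\log(1/\delta))}\log n$.*

*Proof.* The recursion has at most $h+1$ levels. So the number of calls is at most
$$(D(r+1))^{h+1}\le\exp\bigl(78\,\delta^{-6}\ln(1/\delta)\bigr).$$
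Apart from its recursive calls, a trial takes time $O(H)+\mathrm{poly}(K)$. This gives the running time.

Consider one call, and replace the recursive estimates in its trials by the true values of the positions $\pi_i$. The results are then independent, lie in $[0,1]$, and have the true value of $\pi$ as their mean. By Hoeffding's inequality, their average deviates from this value by more than $\delta/(h+1)$ with probability at most
$$2\exp\bigl(-2D\delta^2/(h+1)^2\bigr)\le2\exp(-\tfrac29\delta^{-8}).$$
By the union bound, with probability at least $2/3$ this happens in no call. Maxima and averages do not increase errors, so the total error over the $h+1$ levels is then at most $\delta$. ∎

## 3. A Nearly Optimal Strategy

It remains to bound $\mathrm{val}$ from below. The strategy in this section is used only in the analysis. In the unit case we assume $n>K$, since otherwise $\mathrm{val}=OPT/P$ by Step 1.

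### 3.1 The strategy and its split tree

Fix a certificate of value $OPT$, and let $G$ be the union of its blocks. Put $g(x)=\nu(X)/p(X)$ if $x$ lies in the block $X$, and $g(x)=0$ if $x\notin G$. Then $0\le g\le1$ and
$$\sum_x p_x\,g(x)=OPT. \tag{1}$$

Call a block *small* if it is a singleton (preemptive case) or has at most $1/\delta$ jobs (unit case). Let $A$ be the union of the small blocks. Then
$$g(x)\le \tfrac12+\tfrac\delta2\qquad\text{for } x\notin A. \tag{2}$$

For a job $c$, let
$$s(c)=p(\{y\in G: y\parallel c\}).$$
This quantity refers to the whole instance and not to the current box.

A box $B=B(a,b)$ is *rich* if $p(A\cap B)\ge\delta p(B)$, and *poor* otherwise. Let $\rho=1-\delta/4$. A job $c\in B$ is *balanced* if both $B(a,c)$ and $B(c,b)$ have weight at most $\rho\,p(B)$.

**The strategy.** The player *reacts* in a round if some $y_i$ lies in $G$ and is incomparable with $c$. This can happen only at an alarm.

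- If there is no reaction, the pivot is $c$.
- If there is a reaction, the box is rich, and some $z_i$ is a balanced job of $A$, then the first such $z_i$ is the pivot.
- At any other reaction, the player stops.

The analysis gives up on two kinds of boxes. A box $B=B(a,b)$ is *sparse* if $p(B)<\delta W(a,b)$. It is *exposed* if it is rich and contains a job $c$ with $s(c)>p(B)/\delta$. A nonempty box that is not short is *dropped* if it is sparse or exposed, and *active* otherwise. We regard a play that enters a dropped box as ending there with payoff 0, which can only lower the payoff. We ignore truncation until Lemma 6.

It is convenient to run the strategy on all branches at once. Starting from $B(0,n+1)$, perform Steps 2 and 3 in every active box with fresh randomness. Unless the player stops, the children of $B(a,b)$ are the nonempty boxes among $B(a,v)$ and $B(v,b)$. This defines a finite random *split tree*. Any two leaves are separated by the pivot of a common ancestor. So the leaves are linearly ordered by $\prec$ and have disjoint ranges.

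Now draw one *target* $x$ with probability $p_x/P$, independently of the tree, and follow the boxes that contain it. Given the tree and the event $x\in B$, the target is a sample from $B$. Hence using this one target in every Step 4 does not change the distribution of the play. We use this description from now on.

**Lemma 3.** *In every split tree, the dropped boxes have total weight at most $3\delta P$.*

*Proof.* Dropped boxes are leaves. The sparse ones have disjoint ranges, so their total weight is at most $\delta P$.

Let $\mathcal E$ be the set of the other dropped boxes. They are exposed, and hence rich. In the unit case they are also neither short nor sparse, so each contains at least $\delta^2K>1/\delta$ jobs of $A$. In each $B\in\mathcal E$, choose a job $c_B$ with $p(B)<\delta s(c_B)$.

We claim that a job $y\in G$ is incomparable with at most two of the jobs $c_B$. Otherwise there are $B_1\prec B_2\prec B_3$ in $\mathcal E$ with $y\parallel c_{B_1}$ and $y\parallel c_{B_3}$. For $z\in B_2$, the relation $y\preceq z$ would give $y\prec c_{B_3}$, and $z\preceq y$ would give $c_{B_1}\prec y$. So $y\parallel z$ for all $z\in B_2$.

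Jobs in different blocks are comparable. Hence the nonempty set $A\cap B_2$ lies in the block of $y$, and this block is small. In the preemptive case this is impossible because $y\notin B_2$. In the unit case it is impossible because $|A\cap B_2|>1/\delta$. This proves the claim, and therefore
$$\sum_{B\in\mathcal E}p(B)\le\delta\sum_{B\in\mathcal E}s(c_B)\le2\delta P. \qquad ∎$$

### 3.2 The number of reactions and alarms

**Lemma 4.** *(a) If $Y\subseteq B$ and $p(Y)\ge\delta p(B)$, then the balanced jobs in $Y$ have weight at least $p(Y)/2$.*

*(b) Fix the target $x$ and a number $u>0$. The expected number of rounds played in boxes of weight in $[u,u/\rho)$ is at most 2.*

*Proof.* (a) The jobs $c\in Y$ with $p(\{y\in Y:y\le c\})<p(Y)/4$ have total weight less than $p(Y)/4$. The same holds with $y\ge c$ in place of $y\le c$. For every other $c\in Y$, each of the two sub-boxes misses weight at least $p(Y)/4\ge\delta p(B)/4$.

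(b) By (a) with $Y=B$, the sample $c$ is balanced with probability at least $1/2$ in each round, whatever happened before. A pivot chosen at a reaction is always balanced. So with probability at least $1/2$, a round either ends the play or multiplies the weight by a factor of at most $\rho$. Since weights never increase, the number of rounds in question is dominated by a geometric variable of mean 2. ∎

The next lemma is the main step. It exchanges the roles of the proposed pivot and the target.

**Lemma 5.** *The number $R$ of reactions in a play satisfies $\mathbb E R\le\delta^{-2}$.*

*Proof.* A reaction in a poor box ends the play, so there is at most one.

In a round in a box $B$, a given $c$ causes a reaction with probability at most $\min\{1,r\,s(c)/p(B)\}$. Given the play up to the start of that round, $c$ and the target $x$ are both samples from $B$. Hence
$$\mathbb ER\le1+\mathbb E\sum_{B}\min\Bigl\{1,\frac{r\,s(x)}{p(B)}\Bigr\},$$
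where the sum is over the rich active boxes that contain $x$.

Fix $x$. If $s(x)=0$, the sum vanishes. Otherwise every box in the sum has $p(B)\ge\delta s(x)$, because it is rich and not exposed. Apply Lemma 4(b) with $u=\delta s(x)\rho^{-i}$ for $i=0,1,\dots$. The expected sum is then at most
$$2\sum_{i\ge0}\min\Bigl\{1,\frac r\delta\rho^i\Bigr\}\le2\Bigl(1+\frac4\delta\ln\frac r\delta+\frac4\delta\Bigr).$$
Thus $\mathbb ER\le3+(32\ln(1/\delta)+8)/\delta$. This is at most $\delta^{-2}$ because $\delta\le10^{-3}$. ∎

**Lemma 6.** *Truncation affects the play with probability at most $2\delta$.*

*Proof.* We first count alarms. Given $B$ and $c$, let $\phi$ be the fraction of the weight of $B$ that is incomparable with $c$. An alarm has probability at most $r\phi$, and the event $x\parallel c$ has probability $\phi$. A round with $x\parallel c$ either has a reaction or is the last round. So the expected number of alarms is at most $r(\mathbb ER+1)\le2\delta^{-5}=\delta h$.

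We next count range samples. All boxes of the play have weight in $[p_x,P]$. Also $\mathbb E\ln(P/p_x)\le\ln n$, since this is the entropy of the target. By Lemma 4(b), the expected number of rounds is at most $2+(8/\delta)\ln n$. Active boxes are not sparse, so a round uses at most $(2r+2)/\delta$ range samples in conditional expectation. The expected total is at most $27\delta^{-5}\ln n\le\delta H$.

The lemma follows by applying Markov's inequality to both counts. ∎

### 3.3 The expected payoff

**Lemma 7.** $\mathrm{val}\ge OPT/P-9\delta$.

*Proof.* Define the *loss* of an untruncated play as $g(x)$ minus the payoff. The loss is at most 1. By (1) and Lemma 6, it suffices to show that the expected loss is at most $7\delta$.

The loss is not positive if the play ends with $x=v$, or with $x\parallel v$ and $x\notin G$. We bound the contribution of each remaining way to end.

*(i) The play enters a dropped box.* By Lemma 3, this contributes at most $3\delta$.

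*(ii) A round without a reaction has $x\in G$ and $x\parallel c$.* Given $B$ and $c$, let $\kappa$ be the fraction of the weight of $B$ that lies in $G$ and is incomparable with $c$. The event has probability
$$\kappa(1-\kappa)^r\le\frac1r\bigl(1-(1-\kappa)^r\bigr).$$
The right side is $1/r$ times the probability of a reaction. Summing over rounds, the contribution is at most $\mathbb ER/r\le\delta$.

*(iii) The player stops in a rich box.* By Lemma 4(a) with $Y=A\cap B$, each $z_i$ is a balanced job of $A$ with probability at least $\delta/2$, independently of the reaction. The contribution is at most $e^{-\delta r/2}\,\mathbb ER\le\delta$.

*(iv) The player stops in a poor box.* These boxes are disjoint, so the probability of this event together with $x\in A$ is at most $\delta$. The loss is at most $1/2$ if $x\in A$, and at most $\delta/2$ otherwise, by (2). The contribution is at most $\delta$.

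*(v) The target lies in $G$ and is incomparable with a pivot chosen at a reaction, or the play ends in a short box.* Neither occurs in the preemptive case, where such a pivot is a singleton block. In the unit case, let $Q$ be the number of active boxes in the split tree.

A pivot chosen at a reaction lies in a small block, so it is incomparable with at most $1/\delta$ jobs of $G$. This affects at most $Q/\delta$ targets.

Now let $B$ be a short box. Among the blocks that meet $B$, all but the first and the last lie inside $B$. A block $X$ that is not inside $B$ satisfies $\sum_{x\in X\cap B}g(x)\le|X\cap B|/2+1/2$. The nonempty sets $X\cap B$ form a certificate for $B$, so $\sum_{x\in B}g(x)\le OPT(B)+1$. The losses of the targets in $B$ therefore add up to at most 1. There are at most $2Q$ short boxes.

So the contribution of (v) is at most $(1/\delta+2)\,\mathbb EQ/n$. Every active box has at least $\delta K$ jobs, and Lemma 4(b) gives
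$$\frac{\mathbb EQ}{n}=\mathbb E\sum_{B\ni x,\ B\text{ active}}\frac1{|B|}\le\frac{2}{\delta K}\sum_{i\ge0}\rho^i=8\delta^3 .$$
Hence (v) contributes at most $\delta$, and the five contributions add up to at most $7\delta$. ∎

**Proof of Theorem 1.** By Lemmas 2 and 7 and Proposition 1, with probability at least $2/3$,
$$OPT\le(\hat V+10\delta)P\le OPT+11\delta P .$$
Since $P\le2\,OPT$, the output is at most $(1+22\delta)OPT\le(1+\epsilon)OPT$. Proposition 1 gives the running time.

For the lower bound we use the following result (Ergün et al., 2000; Fischer, 2004). There is a constant $\eta>0$ such that $\Omega(\log n)$ queries are needed to distinguish a sorted array $f$ of length $n$ from one that remains unsorted after deleting any $\eta n$ entries.

Given $f$, take $n$ unit jobs, and let $i\prec j$ if $i<j$ and $f(i)\le f(j)$. A precedence query reads two entries. If $f$ is sorted, then $OPT=n$. In the other case, deleting the endpoints of a maximal matching of $\Gamma$ leaves a sorted array, so $\mu(\Gamma)\ge\eta n/2$ and $OPT\le(1-\eta/2)n$. Both bounds on $OPT$ hold with or without preemption. So a $(1+\eta/2)$-approximation distinguishes the two cases. ∎

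## 4. Lower Bounds for More Machines and for Nonpreemptive Jobs

In the query lower bounds below, the processing times are fixed in advance, so range samples carry no information. A *layered chain* is a sequence of *layers* of unit jobs in which each layer precedes the next. A layer is *single* if it has one job, and *double* if it has two incomparable jobs.

### 4.1 Three or more machines

With three machines, the optimum can depend on how well two distant parts of the instance fit together. We hide the fit by random shifts, as in the edit distance lower bound of Batu et al. (2003).

Let $k=\lceil m/2\rceil\ge2$. Encode a symbol $a\in\{0,\dots,k-1\}$ by a *cell* of $k$ layers, in which layer $a+1$ is double and the others are single. A string of $N$ symbols then gives a layered chain of $T=kN$ layers.

The instance for strings $u^1,\dots,u^k$ consists of their $k$ layered chains, with no constraints between different chains. If $m=2k$, we add one further chain of $T$ single layers. Number the jobs chain by chain. Every cell has $k+1$ jobs, so $n=\Theta(N)$, and a precedence query can be answered by reading at most one symbol.

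**Lemma 8.** *There is an $\eta=\eta(k)>0$ such that, for independent uniformly random strings, the preemptive optimum exceeds $(1+2\eta)T$ with probability $1-o(1)$.*

*Proof.* Let $\Delta=2\eta T$, with $T$ large enough that $\Delta\ge1$. Suppose that some schedule has makespan at most $T+\Delta$. The *current* layer of a chain is its first unfinished layer. Layer $l$ is current during an interval of length $1+e_l$, where $e_l\ge0$ and $\sum_le_l\le\Delta$.

Call a time in $[0,T)$ *bad* if some job of some current layer is not running. Each chain causes bad times of measure at most $\sum_l2e_l\le2\Delta$. At a time that is not bad, the $k$ encoded chains cannot all have a double current layer, since $m+1$ jobs would be running.

By averaging, there is a $\theta\in[0,1)$ such that at most $2(k+1)\Delta$ of the times $\theta+j$, $0\le j<T$, are bad. We call the corresponding indices $j$ bad.

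At time $\theta$, every chain is in its first layer. From $\theta+j$ to $\theta+j+1$, a chain either advances by one layer or stays in its layer. In the second case, $j$ is a *stall* of that chain. Layer $l$ is complete by time $l+\Delta$, so each chain has at most $\Delta+1$ stalls among $0,\dots,T-2$.

The *pattern* of the schedule consists of the set of bad indices and the stall sets of the $k$ encoded chains. These sets have total size at most $6k\Delta=12k\eta T$, and we require $12k\eta\le1/2$. There are at most $2^{(k+1)H_2(12k\eta)T}$ patterns, where $H_2$ is the binary entropy function.

Fix a pattern. It determines the current layer of each encoded chain at every time $\theta+j$. At least $T/2$ indices are neither bad nor stalls, and we select every $k$-th of them, starting with the first. Between two selected indices every encoded chain advances by at least $k$ layers, so it is in a different cell.

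For random strings, the $k$ current layers at a selected index are therefore all double with probability $k^{-k}$, independently over the selected indices. The pattern can come from a schedule only if this never happens, which has probability at most $\exp(-T/(2k^{k+1}))$. For small enough $\eta$, a union bound over the patterns proves the lemma. ∎

**Proof of Theorem 2.** We compare uniform strings with the following *planted* distribution. Let $S=\lceil\eta N\rceil$ and $s_1=0$, and choose $s_2,\dots,s_k$ independently and uniformly from $\{0,\dots,S-1\}$. For $0\le j<N$, the $j$-th *tuple* consists of position $j-s_i \pmod N$ of string $u^i$, for $i=1,\dots,k$. The tuples partition the positions. Independently for each tuple, choose its symbols uniformly subject to their sum being $1$ modulo $k$.

The symbols of a tuple are never all equal, because $k$ equal symbols sum to $0$ modulo $k$. Start chain $i$ at time $ks_i$, start the extra chain (if any) at time 0, and run one layer of each chain per time unit. Whenever all $k$ encoded chains are running, they are at the same offset in the cells of one tuple. So their layers are not all double, and $m$ machines suffice. This nonpreemptive schedule has makespan at most $(1+\eta)T$. By Lemma 8, a $\frac{1+2\eta}{1+\eta}$-approximation distinguishes the two distributions with advantage $1/3-o(1)$, with or without preemption.

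Consider an algorithm that reads at most $q$ symbols, and fix its coins. In the planted distribution, the symbols it reads are independent and uniform until it reads all $k$ positions of some tuple. So its advantage is at most the probability that, on uniform strings, the positions it reads contain a tuple of independently chosen shifts. A given choice of one position from each string is a tuple with probability at most $S^{-(k-1)}$. Hence $q^k/S^{k-1}\ge1/3-o(1)$, and $q=\Omega(n^{1-1/k})$. ∎

### 4.2 Nonpreemptive jobs of lengths 1 and 2

We use a layered chain that leaves gaps of prescribed lengths, a device from the NP-hardness proofs of Ullman (1975) and Lenstra and Rinnooy Kan (1978). We need it to remain effective when the makespan may exceed its target by a linear amount.

Take a hypergraph with $N$ vertices and $M$ edges, where repeated edges are allowed, $N$ is even and $N$ divides $M$. Let $1\le L\le M$ be an integer, and put $T=3M+L+1$. The instance has the following jobs.

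- Each vertex has $M/N$ *vertex jobs* of length 2.
- Each edge has one *edge job* of length 1, which follows all jobs of its vertices.
- The *frame* is a layered chain of $T$ layers. The first $M$ layers are single. The next $2L+1$ alternate between double and single, beginning and ending with a double layer. The last $2M-L$ are single.
- There are $m-2$ *extra chains*, each of $T$ unit jobs.

There are no other constraints. The total processing time is $mT$, so $OPT\ge T$.

**Lemma 9.** *(a) If some set of $N/2$ vertices contains $L$ edges, then $OPT=T$.*

*(b) If $OPT=T+\Delta$, then some set of at most $(\frac12+\frac{4m\Delta}{M})N$ vertices contains at least $L-6m\Delta$ edges.*

*Proof.* (a) Run the frame and the extra chains without delay. One machine is then free during the first $M$ time units, during $L$ unit gaps, and during the last $2M-L$ time units. Run the jobs of the $N/2$ vertices in the first period, and $L$ of their edges in the gaps. In the last period, run the other vertex jobs and then the other edge jobs.

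(b) Take an optimal schedule with integer start times, and divide time into unit slots. Call a slot *regular* if no machine is idle in it, every extra chain runs in it, and it contains an entire layer of the frame.

At most $m\Delta$ slots have an idle machine, and each extra chain misses $\Delta$ slots. If $j$ double layers are split over two slots, then $j\le\Delta$, and $\Delta+j$ slots contain no entire layer. So at most $2m\Delta$ slots are irregular.

Consider the $L$ single layers in the alternating part of the frame. For at least $L-6m\Delta$ of them, the slot $t$ of the layer and the slots $t-1$ and $t+1$ are all regular. Then slots $t\pm1$ hold the two neighboring double layers and the extra chains, and nothing else. Slot $t$ holds a job outside the frame and the extra chains. This job cannot have length 2, so it is an edge job.

Let $\tau$ be the completion time of the last double layer, so that $\tau\le M+2L+1+\Delta$. By time $\tau$, the schedule has completed $M+3L+2$ frame jobs, at least $\tau-\Delta$ jobs of each extra chain, and at least $L-6m\Delta$ edge jobs. The time spent on vertex jobs is therefore at most
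$$m\tau-(m-2)(\tau-\Delta)-(M+3L+2)-(L-6m\Delta)\le M+7m\Delta .$$
Each vertex needs time $2M/N$. So at most $(\frac12+\frac{4m\Delta}M)N$ vertices are complete at time $\tau$, and they contain all the completed edges. ∎

**Proof of Theorem 3(a).** Let $L=M=N$, so that $T=4N+1$ and $n=\Theta(N)$. In the first instance all edges are empty, and $OPT=T$ by Lemma 9(a).

In the second instance, each edge consists of 12 independent uniformly random vertices. The probability that some set of at most $3N/4$ vertices contains $N/2$ edges is at most $2^N\cdot2^N\cdot(3/4)^{6N}=o(1)$. If there is no such set, Lemma 9(b) gives $\Delta>N/(16m)\ge T/(80m)$. So a $(1+\frac1{80m})$-approximation distinguishes the two instances with advantage $1/3-o(1)$.

Number the jobs identically in both instances, with vertex jobs before edge jobs. A precedence query has different answers only if it asks about a vertex and an edge containing it. For a fixed query, this has probability at most $12/N$. Comparing with the run on the first instance, an algorithm with $q$ queries has advantage at most $12q/N$. Hence $q=\Omega(n)$. ∎

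For part (b) we use the quasi-random PCP of Khot (2006), which Ambühl, Mastrolilli and Svensson (2007) applied to single-machine scheduling. We state it for the hypergraph whose vertices are the proof bits and whose edges are the query sets.

**Theorem (Khot, 2006).** *For every sufficiently small $\gamma>0$, there are an integer $d$, constants $\alpha>\beta>0$, and a randomized reduction running in time $2^{O(\ell^\gamma)}$ on SAT formulas of size $\ell$. With high probability, it produces a hypergraph with $N$ vertices and $M$ edges such that:*

1. *each vertex lies in at most $dM/N$ edges;*
2. *if the formula is satisfiable, some set of $N/2$ vertices contains at least $\alpha M$ edges;*
3. *otherwise, every set of $N/2$ vertices contains at most $\beta M$ edges.*

In Khot's construction, $\alpha=(1-O(1/d))2^{1-d}$ and $\beta=2^{-d}+2^{-20d}$. The first property holds because each of the $d$ queries is uniformly distributed.

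**Proof of Theorem 3(b).** Fix $\gamma$ and take this hypergraph. Repeat every edge $N$ times, which preserves the three properties and makes $N$ divide $M$. Build the scheduling instance with $L=\lceil\alpha M\rceil$. If the formula is satisfiable, then $OPT=T$.

Otherwise let $OPT=T+\Delta$, and take the vertex set from Lemma 9(b). Deleting at most $4m\Delta N/M$ vertices reduces its size to at most $N/2$ and destroys at most $4md\Delta$ edges. Hence
$$\alpha M-6m\Delta-4md\Delta\le\beta M .$$
Since $T\le5M$, we obtain
$$OPT\ge\Bigl(1+\frac{\alpha-\beta}{50md}\Bigr)T .$$
This gap is a constant that depends only on $m$ and $\gamma$. A PTAS would thus decide SAT in randomized time $2^{O(\ell^\gamma)}$. As $\gamma$ is arbitrarily small, this gives $\mathrm{NP}\subseteq\bigcap_{\gamma>0}\mathrm{BPTIME}(2^{n^\gamma})$. ∎

## 5. Conclusions

We considered three classical makespan problems with arbitrary precedence constraints on a fixed number $m\ge2$ of machines, in the ordered weighted sampling model. For preemptive jobs and for unit jobs, the optimal value has a polylogarithmic time approximation scheme exactly when $m=2$. For general nonpreemptive jobs it has no sublinear time scheme for any such $m$, and it has no PTAS under the assumption of Theorem 3(b).

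Several questions remain. The dependence on $\epsilon$ in Theorem 1 is large, and we have not tried to optimize it. We have no upper bound matching Theorem 2. Finally, the best ratio achievable in logarithmic time for nonpreemptive jobs on two machines lies between $1+1/160$ and $4/3$, and it would be interesting to determine it.
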